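# Learning Below α in α-Potential Games: The Exact Threshold for Gradient Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an α-potential game, a single function tracks every unilateral change of utility up to an error α. Rokade, Jain, Parise, Krishnamurthy and Tardos proved that a modified gradient play reaches a 2α-Nash equilibrium of such a game when actions are scalar, utilities are concave and the potential also tracks marginal utilities. This paper determines the best accuracy that can be learned efficiently under their hypotheses: it is α/2. With a different stopping test, simultaneous gradient play halts at an (α/2+ε)-Nash equilibrium after O(1/ε²) updates, and a variant needs no knowledge of α. Any fixed accuracy below α/2 is PPAD-hard and requires superpolynomially many queries. We find the corresponding exact threshold for every modulus of strong concavity, and show that the threshold rises to α if the potential need not track marginal utilities. For arbitrary convex action sets of dimension d, the same algorithm attains dα/(d+1)+ε. For linear-quadratic network games with asymmetry α it attains α²/8+ε, and no polynomial-time algorithm improves the constant 1/8 unless PPAD is easy.

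## 1 Introduction

Influence in social and economic networks is rarely reciprocated exactly, so games played on these networks seldom have an exact potential. If the asymmetry is small, they do have an α-potential function with a small α. The usual analysis lets players climb this function and ends with an error of at least α, because even a global maximizer of the function may leave some player a gain of α.

Rokade et al. [19] prove two results of this kind. Sequential best response reaches an (α+ε)-Nash equilibrium [19, Theorem 1], and simultaneous gradient play reaches the set of 2α-Nash equilibria [19, Theorem 2]. The games in the second theorem are concave and therefore have exact equilibria. This raises the question of how much of the error is necessary.

**Contributions:** We answer this question by adding to the potential a term that favors the middle of each action set. The term appears only in the analysis, and players use only their own gradients.

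1. Under the hypotheses of [19, Theorem 2], we reduce the error from 2α to α/2+ε. For strongly concave utilities we replace α/2 by an explicit smaller value Γ. We also bound the number of updates and remove the need to know α (Theorem 1).
2. For convex action sets of dimension at most d, we obtain the error dα/(d+1)+ε (Theorem 2).
3. We show that Γ is optimal for every α, every interval length and every concavity modulus (Theorem 3). Without the condition on marginal utilities, α is optimal even for concave games with scalar actions (Theorem 4).
4. For linear-quadratic (LQ) network games, we obtain an error quadratic in the network asymmetry, with the optimal constant (Corollary 2 and Theorem 5).

| Class of games | Error in [19] | Error here (plus ε) | Matching lower bound |
|---|---|---|---|
| Hypotheses of [19, Theorem 2] | $2\alpha$ | $\alpha/2$ | Theorem 3 |
| The same, strongly concave | $2\alpha$ | $\Gamma$, see (2) | Theorem 3 |
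| Convex action sets in $\mathbb R^d$ | not covered | $d\alpha/(d+1)$ | Theorem 3, for $d=1$ |
| LQ on $[-1,1]^N$, $\alpha=\lVert G-G^T\rVert_\infty$ | $2\alpha$ | $\alpha^2/8$ | Theorem 5, as $\alpha\to0$ |

*Table 1: Guarantees for simultaneous gradient play.*

**Related works:** Learning in *near-potential games* was first studied by Candogan, Ozdaglar and Parrilo [4], and mirror descent in these games is analyzed in [2]. The α-potential framework for dynamic games is due to Guo et al. [14, 15]. Work after [19] includes gradient learning in LQ differential games [18], Nash-regret bounds with an additive term α [11], and distributed computation of an α-potential function [6]. To our knowledge, no earlier result gives an error below α for general games of the type in [19, Theorem 2].

The closest *hardness* result is that of Deligkas, Fearnley, Hollender and Melissourgos [9]. In two-action graphical games with payoffs in $[0,1]$, uniform mixing gives error 1/2, and they prove that every smaller constant is PPAD-hard. These games have the constant function as a 1-potential, so the PPAD part of Theorem 3 without strong concavity is a consequence of their theorem. Theorem 1 shows that the factor 1/2 survives the addition of an arbitrary smooth potential, although uniform mixing then gives no guarantee in terms of α. Our reductions start from Rubinstein's fixed-point problem [20] and from Pure-Circuit [8].

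Several of our *tools* are classical. The update is a conditional-gradient step [12], and finite termination through thresholding is familiar from dry-friction methods [1]. Theorem 2 uses the universal barrier of Nesterov and Nemirovskii [16]. The averaging in Lemma 3 adapts a device from [5, 7], and the construction for Theorem 4 modifies the minimum-effort game [21].

**Organization:** Section 2 presents the algorithm and its guarantees, and Section 3 gives the lower bounds. Section 4 treats LQ network games, and Section 5 concludes. The proofs are in the appendix.

**Notation:** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal P_K$ for projection onto $K$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Derivatives in player $i$'s action are written $\partial_i$ or $\nabla_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

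## 2 Learning in α-potential games

Player $i\in[N]$ chooses $a_i$ from a compact convex set $\mathcal A_i\subset\mathbb R^{d_i}$ with nonempty interior and receives utility $u_i(\mathbf a)$. Let $\mathcal A=\prod_i\mathcal A_i$, and let $a_\delta$ be the largest diameter of an action set. Except in Section 2.3, the action sets are intervals.

**Assumption 1.** (Concavity) Each $u_i$ is continuously differentiable. For some $\mu\ge0$, the map $y\mapsto u_i(y,\mathbf a_{-i})+\frac\mu2\|y\|^2$ is concave for all $i$ and $\mathbf a_{-i}$.

**Definition 1.** (ε-Nash equilibrium) A profile $\mathbf a$ is an ε-Nash equilibrium if $u_i(y,\mathbf a_{-i})-u_i(\mathbf a)\le\epsilon$ for all $i$ and all $y\in\mathcal A_i$.

### 2.1 α-potential function

**Definition 2.** (α-potential function) We call $\phi:\mathcal A\to\mathbb R$ an α-potential function if, for each $i$, changing $a_i$ alone changes $u_i-\phi$ by at most α in absolute value.

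**Assumption 2.** (Marginal utilities) For some $\alpha>0$ there is an $L$-smooth function $\phi$ with
$$|\partial_iu_i(\mathbf a)-\partial_i\phi(\mathbf a)|\le\alpha/a_\delta\qquad\text{for all }i\in[N],\ \mathbf a\in\mathcal A.\tag{1}$$

Integrating (1) shows that $\phi$ is an α-potential function. The hypotheses of [19, Theorem 2] include Assumption 2 and Assumption 1 with $\mu=0$. Put $\Delta=\max\phi-\min\phi$ and
$$\Gamma:=\max_{0\le t\le a_\delta/2}\Big(\frac{\alpha t}{a_\delta}-\frac{\mu t^2}2\Big)=\begin{cases}\dfrac\alpha2-\dfrac{\mu a_\delta^2}8&\text{if }\mu a_\delta^2\le2\alpha,\\[2mm]\dfrac{\alpha^2}{2\mu a_\delta^2}&\text{if }\mu a_\delta^2\ge 2\alpha.\end{cases}\tag{2}$$
Thus $\Gamma\le\alpha/2$, with equality when $\mu=0$.

### 2.2 Simultaneous gradient play algorithm

In [19], a player moves when the gradient exceeds $2\alpha/a_\delta$ in absolute value. That rule can stop with error exactly 2α: a lone player with utility $2\alpha a_1/a_\delta$ never leaves the left endpoint. Our rule instead tests the gain predicted by the gradient, which also depends on how far the player can move.

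> **Algorithm 1: Simultaneous gradient play conditioned on predicted gain**
>
> Fix $\eta\in(0,1]$, tolerances $0\le\tau_0\le\tau_1\le\cdots$, and any $\mathbf a^0\in\mathcal A$. At iteration $k=0,1,\dots$, every player $i$ does the following.
>
> 1. Compute the value and a maximizer $y_i^k$ of
> $$R_i^k=\max_{y\in\mathcal A_i}\Big\{\langle\nabla_iu_i(\mathbf a^k),y-a_i^k\rangle-\tfrac\mu2\|y-a_i^k\|^2\Big\}.$$
> 2. If $R_i^k>\tau_k$, update $a_i^{k+1}=a_i^k+\eta(y_i^k-a_i^k)$. Otherwise keep $a_i^{k+1}=a_i^k$.

For $\mu>0$, we have $y_i^k=\mathcal P_{\mathcal A_i}[a_i^k+\nabla_iu_i(\mathbf a^k)/\mu]$. For $\mu=0$, $y_i^k$ is the endpoint toward which the gradient points. Players who do not know a positive modulus can use $\mu=0$.

**Theorem 1.** (Convergence of Algorithm 1) *Suppose the action sets are intervals and Assumptions 1 and 2 hold. Let $\epsilon>0$ and*
$$0<\eta\le\min\Big\{1,\frac{\epsilon}{La_\delta^2+2\alpha}\Big\},\qquad\bar k=\frac{2\Delta+N\alpha/2}{\eta\epsilon}.$$

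*(a) If $\tau_k=\Gamma+\epsilon$ for all $k$, the players make at most $\bar k$ updates in total. For $k\ge\bar k$, the profile $\mathbf a^k$ is constant and is a $(\Gamma+\epsilon)$-Nash equilibrium.*

*(b) If $\tau_k=\theta k$ with $\theta>0$, the profile is eventually constant and is then a $(\Gamma+\epsilon+\theta(\bar k+1))$-Nash equilibrium.*

*(c) Let $\tau_k=\Gamma+\epsilon$, and let $D>0$ bound all $|\partial_iu_i|$. Replace the update by the ordinary step $a_i^{k+1}=\mathcal P_{\mathcal A_i}[a_i^k+\eta_i\partial_iu_i(\mathbf a^k)]$, where $0<\eta_i\le\epsilon a_\delta/(D(La_\delta^2+2\alpha))$. The profile again stops at a $(\Gamma+\epsilon)$-Nash equilibrium after finitely many iterations.*

The proof, in Appendix A, shows that every update increases $\phi$ minus a quadratic penalty centered at the midpoints of the intervals. With the largest allowed step and $\epsilon\le\alpha$, there are $O((La_\delta^2+\alpha)(\Delta+N\alpha)/\epsilon^2)$ updates. Part (c) shows that the update rule of [19] can be kept once the stopping test is changed.

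*Remark 1.* Take $\theta=\eta^3$ in part (b), so that the algorithm uses none of $\alpha$, $\phi$ and $L$. Applying the theorem with $\epsilon=\eta(La_\delta^2+2\alpha)$ bounds the final error by $\Gamma+O(\eta)$. This holds for every pair $(\alpha,\phi)$ satisfying Assumption 2. As $\eta\to0$, the players therefore obtain the guarantee of the best such potential without computing it.

*Remark 2.* Small steps are necessary. The game $u_1=-u_2=\alpha a_1a_2/2$ on $[-1,1]^2$ satisfies (1) with $\phi=0$. Every corner maximizes $\phi$ and leaves one player a gain of α. Full best responses cycle through the corners at every tolerance below α.

Rokade et al. also give an explicit admissible value of α [19, Corollary 1], namely
$$\alpha_J=\frac{a_\delta^2}2\max_{i,\mathbf a}\sum_j|\partial_i\partial_ju_i(\mathbf a)-\partial_i\partial_ju_j(\mathbf a)|.$$
Centering their potential halves this value, so their guarantee $2\alpha_J$ improves by a factor of eight.

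**Corollary 1.** (Explicit guarantee) *Suppose the action sets are intervals, Assumption 1 holds, $u_i\in\mathcal C^3$ and $\alpha_J>0$. Then Assumption 2 holds with $\alpha=\alpha_J/2$, and Algorithm 1 stops at an $(\alpha_J/4+\epsilon)$-Nash equilibrium.*

### 2.3 Multidimensional action sets

For vector actions we use the following affine-invariant form of (1):
$$|\langle\nabla_iu_i(\mathbf a)-\nabla_i\phi(\mathbf a),y-z\rangle|\le\alpha\qquad\text{for all }i,\ \mathbf a\in\mathcal A,\ y,z\in\mathcal A_i.\tag{3}$$

**Theorem 2.** (Convex action sets) *Suppose that $d_i\le d$ for all $i$, Assumption 1 holds, and an $L$-smooth $\phi$ satisfies (3). Let $0<\epsilon\le\alpha$ and*
$$0<\eta\le\frac{\epsilon}{2La_\delta^2+12\alpha^3/\epsilon^2},\qquad\bar k=\frac{4\Delta+2N\alpha\log(3\alpha/\epsilon)}{\eta\epsilon}.$$
*Then parts (a) and (b) of Theorem 1 hold with $\Gamma$ replaced by $d\alpha/(d+1)$.*

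The proof, in Appendix B, replaces the quadratic penalty by a multiple of the universal barrier of a slightly enlarged action set.

*Remark 3.* Consider a finite game with at most $m$ actions per player and an α-potential function, as in [4]. The multilinear extensions satisfy (3) with $d=m-1$, because the inner product in (3) is an average of the differences bounded in Definition 2. Algorithm 1 therefore learns a mixed $((1-1/m)\alpha+\epsilon)$-Nash equilibrium.

Some dependence on the dimension should be expected. Every finite game with payoffs in $[0,1]$ has the 1-potential $\phi=0$. For such multiplayer games, the exponential time hypothesis for PPAD rules out polynomial-time algorithms for every fixed error below one [10].

## 3 Limits of learning

We call an equilibrium problem *intractable* if both of the following hold.

- It is PPAD-hard when the game is given by a program that evaluates the utilities, the potential and their first derivatives to any precision in polynomial time.
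- Every randomized algorithm that succeeds with probability 2/3 needs $\exp(N^{\Omega(1)})$ queries in the worst case. A query returns all of the above values at one profile.

The second statement is unconditional. It covers every learning rule driven by utility or gradient feedback, even if the players share their observations.

**Theorem 3.** (Optimality of Γ) *Fix rationals $\alpha>0$, $a_\delta>0$ and $\mu\ge0$, and let $0\le\tau<\Gamma$. Finding a τ-Nash equilibrium is intractable for games with interval action sets and $\mathcal C^2$ utilities satisfying Assumptions 1 and 2. This holds with $L,D=O(1)$ and $\Delta=O(N)$.*

On the same games, Algorithm 1 reaches any fixed accuracy above Γ with $O(N)$ updates. Hence Γ is the exact threshold. The next result shows that condition (1) cannot be weakened to Definition 2.

**Theorem 4.** (Necessity of the condition on marginal utilities) *Fix $0\le c<1$ and normalize $\alpha=1$. Finding a $c\alpha$-Nash equilibrium is intractable for games with action sets $[-1,1]$, $\mathcal C^2$ utilities satisfying Assumption 1, and an $L$-smooth α-potential function. This holds with $L$, $D$ and $\max|\phi|$ polynomial in $N$.*

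Sequential best response reaches accuracy α+ε in these games after polynomially many steps [19, Theorem 1]. For concave games on intervals, the threshold is therefore α under Definition 2 and α/2 under (1). Appendix C proves both theorems by a common reduction.

## 4 Linear-quadratic (LQ) network games

Let $G\in\mathbb R^{N\times N}$ have zero diagonal, and let
$$u_i(\mathbf a)=-\tfrac12a_i^2+\beta_ia_i+\gamma a_i\sum_jG_{ij}a_j.$$
Assumption 1 holds with $\mu=1$. In Algorithm 1, $y_i^k$ is then the best response and $R_i^k$ is the exact gain from playing it.

**Corollary 2.** (LQ network games) *If $\gamma(G-G^T)\ne0$, Assumption 2 holds with $\alpha=|\gamma|a_\delta^2\|G-G^T\|_\infty/4$. With the parameters of Theorem 1(a), Algorithm 1 stops at an approximate Nash equilibrium with error at most*
$$\frac{\gamma^2a_\delta^2}{32}\|G-G^T\|_\infty^2+\epsilon.$$

The examples in [19] have $\gamma=1$ and $\mathcal A_i=[-1,1]$. There $\alpha=\|G-G^T\|_\infty$, and our error is $\alpha^2/8+\epsilon$ in place of 2α. An error of order $\alpha^2$ is already suggested by applying strong concavity to the gradient test of [19]. The main point is that both the order and the constant are optimal.

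**Theorem 5.** (Optimality for LQ network games) *For every $0\le c<1/8$ there is $\alpha_0>0$ such that the following holds for each rational $\alpha\in(0,\alpha_0]$. It is PPAD-hard to find a $c\alpha^2$-Nash equilibrium of an LQ network game with $\gamma=1$, action sets $[-1,1]$,*
$$\|G-G^T\|_\infty\le\alpha\qquad\text{and}\qquad\|G\|_\infty\le1+\alpha.$$

These networks come arbitrarily close to the region $\|G\|_\infty<1$, where best response converges to an exact equilibrium [17]. The proofs are in Appendix D.

## 5 Conclusion

For concave games on intervals whose potential tracks marginal utilities, the best efficiently learnable accuracy is exactly $\Gamma\le\alpha/2$. Simultaneous gradient play attains it up to any ε once players test their predicted gain. The same rule goes below α on all finite-dimensional compact convex action sets.

Our lower bounds concern scalar actions, and the one for LQ games is sharp only as $\alpha\to0$. We do not determine the LQ threshold at a fixed α, and we do not claim that the dependence of the running times on ε is optimal.

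# APPENDIX

## A Proofs of Theorem 1 and Corollary 1

**Key insight:** The gradient error is most costly on a long move, and a long move must start near the boundary and point inward. A penalty on distance from the center rewards exactly these moves.

**Lemma 1.** (Ascent of a corrected potential) *Let $\phi$ be $L$-smooth. Suppose there are $\mathcal C^2$ functions $r_i$, defined near $\mathcal A_i$, and positive constants $\Gamma_0,C,B$ such that for every $i$:*

*(i) for all $\mathbf a\in\mathcal A$ and $y\in\mathcal A_i$,*
$$\langle\nabla_iu_i(\mathbf a)-\nabla_i\phi(\mathbf a)+\nabla r_i(a_i),\,y-a_i\rangle-\tfrac\mu2\|y-a_i\|^2\le\Gamma_0;$$

*(ii) $v^T\nabla^2r_i(x)v\le C$ for all $x\in\mathcal A_i$ and $v\in\mathcal A_i-\mathcal A_i$;*

*(iii) $\max_{\mathcal A_i}r_i-\min_{\mathcal A_i}r_i\le B$.*

*Let $\epsilon'>0$ and $0<\eta\le\min\{1,\epsilon'/(La_\delta^2+C)\}$. If $\tau_k\ge\Gamma_0+\epsilon'$ for $k\ge k_0$, then Algorithm 1 makes at most $2(\Delta+NB)/(\eta\epsilon')$ individual updates from iteration $k_0$ on.*

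*Proof.* Let $\Psi(\mathbf a)=\phi(\mathbf a)-\sum_ir_i(a_i)$. Fix $k\ge k_0$, let $U$ be the set of players who update, and put $v_i=y_i^k-a_i^k$. For $i\in U$, condition (i) gives
$$\langle\nabla_i\Psi(\mathbf a^k),v_i\rangle\ge R_i^k-\Gamma_0>\epsilon'.\tag{4}$$
By smoothness of $\phi$, condition (ii) and $\|v_i\|\le a_\delta$,
$$\Psi(\mathbf a^{k+1})-\Psi(\mathbf a^k)\ge\sum_{i\in U}\Big(\eta\epsilon'-\frac{\eta^2}2(La_\delta^2+C)\Big)\ge|U|\,\frac{\eta\epsilon'}2.$$
Sum over $k$, and use that $\Psi$ varies by at most $\Delta+NB$ on $\mathcal A$. ∎

We now prove Theorem 1.

**Step 1: The correction.** Put $\rho=a_\delta/2$, $\kappa=\alpha/a_\delta$ and $\lambda=\max\{\kappa/\rho-\mu,0\}$. Let $c_i$ be the midpoint of $\mathcal A_i$, and set $r_i(x)=\frac\lambda2(x-c_i)^2$. Since $\lambda\le2\alpha/a_\delta^2$, conditions (ii) and (iii) hold with $C=2\alpha$ and $B=\alpha/4$.

To check (i), let $t=|y-a_i|$. Then
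$$(a_i-c_i)(y-a_i)=(y-c_i)(y-a_i)-t^2\le\rho t-t^2.$$
By (1), the left side of (i) is at most
$$E(t)=\kappa t+\lambda(\rho t-t^2)-\tfrac\mu2t^2.$$
If $\lambda=0$, then $\mu a_\delta^2\ge2\alpha$ and $E(t)\le\kappa^2/(2\mu)=\Gamma$. If $\lambda>0$, then
$$E(t)=\Big(\frac\kappa\rho-\frac\mu2\Big)(2\rho t-t^2)\le\kappa\rho-\frac{\mu\rho^2}2=\Gamma.$$
So Lemma 1 applies with $\Gamma_0=\Gamma$ and $\epsilon'=\epsilon$, and its bound equals $\bar k$.

**Step 2: Parts (a) and (b).** Suppose nobody updates at iteration $k$. Since the tolerances do not decrease, nobody updates later. By Assumption 1, player $i$ can gain at most $R_i^k\le\tau_k$, so $\mathbf a^k$ is a $\tau_k$-Nash equilibrium.

By Lemma 1, the first such iteration satisfies $k\le k_0+\bar k$. For (a), take $k_0=0$. For (b), take $k_0=\lceil(\Gamma+\epsilon)/\theta\rceil$, which gives $\tau_k\le\Gamma+\epsilon+\theta(\bar k+1)$.

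**Step 3: Part (c).** The function $\Psi$ is $L'$-smooth with $L'=L+2\alpha/a_\delta^2$. Consider an updating player, with gradient $g_i$ and displacement $h_i=a_i^{k+1}-a_i^k$. Since $g_iv_i\ge R_i^k>\epsilon$, the numbers $g_i$, $v_i$ and $h_i$ have the same sign. The same inequality gives $|g_i|>\epsilon/a_\delta$ and $|v_i|>\epsilon/D$. As $a_i^k+v_i\in\mathcal A_i$, it follows that
$$\min\{\eta_i\epsilon/a_\delta,\ \epsilon/D\}\le|h_i|\le\eta_iD\le\epsilon/(a_\delta L').$$
By (4), $\partial_i\Psi(\mathbf a^k)h_i\ge\epsilon|h_i|/a_\delta$. Therefore
$$\Psi(\mathbf a^{k+1})-\Psi(\mathbf a^k)\ge\sum_{i\in U}\Big(\frac{\epsilon|h_i|}{a_\delta}-\frac{L'h_i^2}2\Big)\ge\frac{\epsilon}{2a_\delta}\sum_{i\in U}|h_i|.$$
Each update raises the bounded function $\Psi$ by at least a fixed positive amount. There are thus finitely many updates, and we conclude as in Step 2. ∎

**Proof of Corollary 1.** Let $\mathbf c$ be the vector of midpoints and $\mathbf a_s=\mathbf c+s(\mathbf a-\mathbf c)$. Following [15, 19], define
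$$\phi(\mathbf a)=\int_0^1\sum_j\partial_ju_j(\mathbf a_s)(a_j-c_j)\,ds.$$
This function is $\mathcal C^2$, hence $L$-smooth on $\mathcal A$ for some $L$. Differentiate it and subtract the identity $\partial_iu_i(\mathbf a)=\int_0^1\frac{d}{ds}[s\,\partial_iu_i(\mathbf a_s)]\,ds$. This gives
$$\partial_i\phi(\mathbf a)-\partial_iu_i(\mathbf a)=\int_0^1s\sum_j(\partial_i\partial_ju_j-\partial_i\partial_ju_i)(\mathbf a_s)\,(a_j-c_j)\,ds.$$
Since $|a_j-c_j|\le a_\delta/2$, the right side has absolute value at most $\alpha_J/(2a_\delta)$. Now apply Theorem 1(a). ∎

## B Proof of Theorem 2

**Key insight:** The gradient of the universal barrier is a multiple of the centroid of a polar body. Minkowski's inequality for centroids then gives the inward push that Lemma 1 requires.

Minkowski's inequality [3, §34] states that a convex body $Z\subset\mathbb R^d$ with centroid $b$ satisfies $b-(s-b)/d\in Z$ for all $s\in Z$. Consequently, every affine function $\ell$ that is nonnegative on $Z$ satisfies
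$$(d+1)\,\ell(b)\ge\ell(s)\qquad\text{for all }s\in Z.\tag{5}$$

**Lemma 2.** (Centering function) *Let $K\subset\mathbb R^d$ be a convex body, let $\|\cdot\|_K$ be the norm with unit ball $K-K$, and let $\zeta>0$. There is a smooth function $r$, defined near $K$, such that for all $x,y\in K$ and $v\in K-K$,*
$$\langle\nabla r(x),y-x\rangle+\|y-x\|_K\le(1+\zeta)\frac d{d+1},\tag{6}$$
$$v^T\nabla^2r(x)v\le\frac{1+\zeta}{\zeta^2},\qquad|r(x)-r(y)|\le\frac{1+\zeta}4\log\Big(1+\frac1\zeta\Big).\tag{7}$$

*Proof.* **Step 1: Construction.** Let $h(s)=\max_{x\in K}\langle s,x\rangle$ and $w(s)=h(s)+h(-s)$. The body $K'=K+\zeta(K-K)$ has support function $h+\zeta w$ and contains $K$ in its interior. For $x$ in that interior, set
$$p_x(s)=h(s)+\zeta w(s)-\langle s,x\rangle,\qquad F(x)=\log\int_{\mathbb R^d}e^{-p_x(s)}ds,\qquad r=\frac{1+\zeta}{(d+1)^2}F.$$
Let $\mathbb E$ denote expectation under the density proportional to $e^{-p_x}$. Differentiating under the integral shows that $\nabla F(x)=\mathbb E s$ and that $\nabla^2F(x)$ is the covariance matrix of $s$.

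Let $b$ be the centroid of the convex body $Z=\{s:p_x(s)\le1\}$. By homogeneity, $e^{-p_x(s)}=\int_0^\infty\mathbf 1[s\in tZ]\,e^{-t}dt$. Hence
$$\int e^{-p_x}ds=d!\operatorname{vol}Z,\qquad\int s\,e^{-p_x}ds=(d+1)!\,(\operatorname{vol}Z)\,b,$$
and so $\nabla F(x)=(d+1)b$. Also, the random variable $p_x(s)$ has density proportional to $t^{d-1}e^{-t}$, so $\mathbb E\,p_x(s)^2=d(d+1)$.

**Step 2: Proof of (7).** For $x\in K$ we have $\zeta w\le p_x\le(1+\zeta)w$. For $v\in K-K$ we have $|\langle s,v\rangle|\le w(s)$. Thus
$$v^T\nabla^2F(x)v\le\mathbb E\,w(s)^2\le d(d+1)/\zeta^2.$$
Moreover, $e^{F(x)}$ lies between $(1+\zeta)^{-d}\int e^{-w}$ and $\zeta^{-d}\int e^{-w}$. So $F$ varies by at most $d\log(1+1/\zeta)$ on $K$. Multiplying both bounds by $(1+\zeta)/(d+1)^2$ gives (7).

**Step 3: Proof of (6).** Assume $y\ne x$. The ray from $y$ through $x$ meets the boundary of $K'$ at a point $z$, and $x=ty+(1-t)z$ for some $t\in(0,1)$. Since $y-x=(1-t)(y-z)$ and $y-z\in(1+\zeta)(K-K)$,
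$$\|y-x\|_K\le(1+\zeta)(1-t).$$

The affine function $\ell(s)=1-\langle s,y-x\rangle$ is at least $1-p_x(s)$, so it is nonnegative on $Z$. Let $s_0$ be an outer normal of $K'$ at $z$, scaled so that $\langle s_0,z-x\rangle=1$. Then $p_x(s_0)=1$ and $\ell(s_0)=1/t$. By (5),
$$\langle\nabla F(x),y-x\rangle=(d+1)(1-\ell(b))\le d+1-1/t.$$
The left side of (6) is therefore at most
$$(1+\zeta)\Big(1+\frac1{d+1}-t-\frac1{(d+1)^2t}\Big)\le(1+\zeta)\Big(1-\frac1{d+1}\Big),$$
by the inequality of arithmetic and geometric means. ∎

To prove Theorem 2, apply Lemma 2 to $K=\mathcal A_i$, in dimension $d_i$, with $\zeta=\epsilon/(2\alpha)\le1/2$. Let $r_i=\alpha r$. By homogeneity, (3) gives $\langle\nabla_iu_i-\nabla_i\phi,v\rangle\le\alpha\|v\|_{\mathcal A_i}$ for every $v$. The conditions of Lemma 1 therefore hold with
$$\Gamma_0=\frac{d\alpha}{d+1}+\frac\epsilon2,\qquad C=\frac{6\alpha^3}{\epsilon^2},\qquad B=\frac\alpha2\log\frac{3\alpha}\epsilon.$$
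Take $\epsilon'=\epsilon/2$ and repeat Step 2 of Appendix A. ∎

## C Proofs of Theorems 3 and 4

**Key insight:** Below the claimed thresholds, a small group of players can be forced to reproduce a binary signal. Such groups suffice to encode a fixed-point problem.

Write $|x|_n=\|x\|/\sqrt n$. We use the following result of Rubinstein [20, Theorem 1.4 and Sections 3–4]; see also [13, Section 1.4].

> There are constants $\epsilon_0,\Lambda_0>0$ with the following property. Given $f:[0,1]^n\to[0,1]^n$ that is $\Lambda_0$-Lipschitz for $|\cdot|_n$, finding $x$ with $|f(x)-x|_n\le\epsilon_0$ is PPAD-hard. It also requires $2^{\Omega(n)}$ evaluations of $f$ for bounded-error randomized algorithms.

Fix a piecewise polynomial $\mathcal C^2$ function $\sigma:\mathbb R\to[0,1]$, with rational coefficients, that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$.

**Lemma 3.** (Signals) *From $f$ one can construct a set $P$ of size $\mathrm{poly}(n)$ and $\mathcal C^2$ functions $s_p:[0,1]^P\to[0,1]$, for $p\in P$, with the following properties.*

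*(i) The value $s_p(b)$ does not depend on $b_p$.*

*(ii) The functions $s_p$ and their first two derivatives are bounded by $\mathrm{poly}(n)$. They can be computed in polynomial time from $\mathrm{poly}(n)$ values of $f$.*

*(iii) Call $b$ consistent if $b_p=s_p(b)$ whenever $s_p(b)\in\{0,1\}$. From any consistent $b$ one can compute in polynomial time an $x$ with $|f(x)-x|_n\le\epsilon_0$.*

*Proof.* We first smooth $f$. Let $J=\lceil8\Lambda_0/\epsilon_0\rceil$ and $S=\lceil8n/\epsilon_0\rceil$. The function $\psi(t)=\sigma(4St-1)\,\sigma(4S(1-t)-1)$ vanishes outside $(0,1)$ and equals 1 on $[\frac1{2S},1-\frac1{2S}]$. Define
$$\tilde f(x)=\frac1S\sum_{r=0}^{S-1}\ \sum_{\ell\in\{0,\dots,J\}^n}f(\ell/J)\prod_{j=1}^n\psi\Big(Jx_j+\frac rS-\ell_j\Big).$$

Fix $x\in[0,1]^n$. For each shift $r$, at most one $\ell$ contributes, and it satisfies $|\ell/J-x|_n\le1/J$. For each coordinate $j$, at most one shift puts $Jx_j+r/S$ at distance less than $1/(2S)$ from an integer. So for at least $S-n$ shifts the contributing product equals 1. Hence $\tilde f(x)\in[0,1]^n$ and
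$$|\tilde f(x)-f(x)|_n\le\Lambda_0/J+n/S\le\epsilon_0/4.$$
The bound remains at most $\epsilon_0/2$ if each $f(\ell/J)$ is replaced by a fixed rational point of $[0,1]^n$ within $\epsilon_0/4$ of it. The first partial derivatives of $\tilde f$ are bounded by an integer $\Lambda=O(JS)$, and the second by $O(J^2S^2)$. At any point, $S$ values of $f$ determine $\tilde f$ and these derivatives.

Now let $T=\lceil2(\Lambda+2)/\epsilon_0\rceil$ and $P=[n]\times[T]$. Define $x=x(b)$ by $x_v=\frac1T\sum_kb_{v,k}$, and let $x^p$ be the same vector computed with $b_p$ replaced by 0. Set
$$s_{v,k}(b)=\sigma\big(T\tilde f_v(x^{(v,k)})-k\big).$$
Properties (i) and (ii) follow from the construction.

For (iii), note that $|T\tilde f_v(x^{(v,k)})-T\tilde f_v(x)|\le\Lambda$. A consistent $b$ therefore has $b_{v,k}=1$ for $k\le T\tilde f_v(x)-\Lambda-1$, and $b_{v,k}=0$ for $k\ge T\tilde f_v(x)+\Lambda+1$. Thus $|x_v-\tilde f_v(x)|\le(\Lambda+2)/T\le\epsilon_0/2$ for every $v$, which gives $|f(x)-x|_n\le\epsilon_0$. ∎

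Both games below have $O(|P|)$ players, and a query to either can be answered with $\mathrm{poly}(n)$ values of $f$. To prove intractability, it therefore suffices to show that every approximate equilibrium yields a consistent $b$.

### C.1 Proof of Theorem 3

Let $\rho=a_\delta/2$ and $\kappa=\alpha/a_\delta$. By (2), there is a rational $t\in(0,\rho)$ with $\kappa t-\mu t^2/2>\tau$. For each $p\in P$, introduce two players with actions $a_{p,1},a_{p,2}\in[-\rho,\rho]$. Put $b_p=\sigma(a_{p,1}/(\rho-t))$ and
$$u_{p,j}=-\frac\mu2(a_{p,1}-a_{p,2})^2+\kappa\,(2s_p(b)-1)\,a_{p,j},\qquad\phi=-\frac\mu2\sum_p(a_{p,1}-a_{p,2})^2.$$
The signal $s_p$ does not depend on the actions of pair $p$. Hence Assumptions 1 and 2 hold, with $L=2\mu+1$, $D=\mu a_\delta+\kappa$ and $\Delta=O(N)$.

Consider a τ-Nash equilibrium with $s_p=1$. A member of pair $p$ with the lower action would gain at least $\kappa t-\mu t^2/2>\tau$ by moving up by $t$. That move must therefore be infeasible. So both actions exceed $\rho-t$, and $b_p=1$. Symmetrically, $s_p=0$ forces $b_p=0$. ∎

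### C.2 Proof of Theorem 4

**Step 1: A minimum-effort group.** Choose an integer $q$ with $1-3/q>c$ and $q\ge 2$. For $\xi\in\mathbb R^q$, let $\bar\xi$ be the mean of its entries and $\operatorname{sp}(\xi)=\max\xi-\min\xi$. The soft minimum
$$m(\xi)=-q^{-2}\log\sum_je^{-q^2\xi_j}$$
is concave, its partial derivatives are nonnegative and sum to 1, and $\min\xi-1/q\le m(\xi)\le\min\xi$. With $\mathbf 1$ the all-ones vector and $e_j$ the $j$th unit vector, define
$$H(\xi)=m(\xi)-\bar\xi,\qquad H_j(\xi)=m(\xi+\mathbf 1-e_j)-\bar\xi.$$
Then $H_j$ is concave, and
$$|\partial_jH_j|\le1,\qquad0\le H_j-H\le1,\qquad-1-\operatorname{sp}(\xi)\le H(\xi)\le0.$$
If $\xi_j=\min\xi$, then
$$H_j(\xi+e_j)-H_j(\xi)=m(\xi+\mathbf 1)-m(\xi+\mathbf 1-e_j)-\frac1q\ge1-\frac2q.\tag{8}$$
We also use $Q(\xi)=\sum_j(\xi_j-\bar\xi)^2$, which satisfies
$$Q(\xi+te_j)-Q(\xi)=2t(\xi_j-\bar\xi)+(1-1/q)t^2.\tag{9}$$

**Step 2: The game.** For each $p\in P$, introduce $q$ players with joint action $\mathbf a_p\in[-1,1]^q$, and put $b_p=\sigma(2a_{p,1})$. Regard the signals as functions of the actions. Choose an integer $M\ge1$, polynomial in $n$, that bounds both $\sum_{p'}|\partial_is_{p'}|$ and $\sum_{p'}|\partial_i^2s_{p'}|$ for every player $i$. Let $\zeta=(12qM^2)^{-2}$ and define
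$$\phi=\sum_p\Big[s_pH(\mathbf a_p/\zeta)+(1-s_p)H(-\mathbf a_p/\zeta)-\zeta^{-3/2}Q(\mathbf a_p)\Big],$$
$$u_{p,j}=\phi+s_p\,(H_j-H)(\mathbf a_p/\zeta)+(1-s_p)\,(H_j-H)(-\mathbf a_p/\zeta).$$
Since $0\le u_{p,j}-\phi\le1$, the function $\phi$ is a 1-potential function. All these functions are $\mathcal C^2$, and on $\mathcal A$ they and their first two derivatives are polynomially bounded.

**Step 3: Concavity.** Fix a profile and let $\omega=\max_p\operatorname{sp}(\mathbf a_p)\le2$. As $a_{p,j}$ varies, $s_p$ stays constant. Up to an additive constant, $u_{p,j}$ then equals
$$s_pH_j(\mathbf a_p/\zeta)+(1-s_p)H_j(-\mathbf a_p/\zeta)-\zeta^{-3/2}Q(\mathbf a_p)+E(a_{p,j}),\tag{10}$$
where $E=\sum_{p'\ne p}s_{p'}\,[H(\mathbf a_{p'}/\zeta)-H(-\mathbf a_{p'}/\zeta)]$. The bracketed factors do not depend on $a_{p,j}$, so
$$|E'|,\ |E''|\le M(1+\omega/\zeta)\le3M/\zeta.\tag{11}$$
The first two terms of (10) are concave. By (9), the third has second derivative at most $-\zeta^{-3/2}\le-3M/\zeta$. Hence $u_{p,j}$ is concave in $a_{p,j}$.

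**Step 4: Groups stay together.** Consider a $c$-Nash equilibrium. A group with spread ω has a member $j$ at distance $t\ge\omega/2$ from the group mean. By (9)–(11), moving to that mean gains at least
$$\zeta^{-3/2}t^2-4Mt/\zeta=\zeta^{-3/2}\,t\,(t-4M\sqrt\zeta).$$
This exceeds 1 if $t\ge5M\sqrt\zeta$. Therefore $\omega\le10M\sqrt\zeta$.

**Step 5: Consistency.** Suppose $s_p=1$, and let $j$ have the lowest action in group $p$. If this player could move up by ζ, then by (8)–(11) and Step 4 the gain would be at least
$$1-\frac2q-\sqrt\zeta-\zeta M\Big(1+\frac{10M}{\sqrt\zeta}\Big)\ge1-\frac2q-12M^2\sqrt\zeta=1-\frac3q>c.$$
So every action in the group exceeds $1-\zeta\ge1/2$, and $b_p=1$. If $s_p=0$, the same argument applies to the highest member moving down and gives $b_p=0$. ∎

## D Proofs of Corollary 2 and Theorem 5

**Proof of Corollary 2.** With $\mathbf c$ the vector of midpoints, let
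$$\phi(\mathbf a)=-\tfrac12\|\mathbf a\|^2+\boldsymbol\beta^T\mathbf a+\tfrac\gamma2\mathbf a^TG\mathbf a+\tfrac\gamma2\mathbf a^T(G-G^T)\mathbf c.$$
Then $\partial_iu_i-\partial_i\phi=\frac\gamma2[(G-G^T)(\mathbf a-\mathbf c)]_i$. Its absolute value is at most $|\gamma|a_\delta\|G-G^T\|_\infty/4=\alpha/a_\delta$. Apply Theorem 1(a) with $\mu=1$, and use $\Gamma\le\alpha^2/(2a_\delta^2)$. ∎

**Proof of Theorem 5.**

**Key insight:** Reciprocal links add no asymmetry, so we use them to cancel the players' own curvature. A directed link adds asymmetry at both ends. Slowly growing layers spread this cost so that every player can receive a signal of strength almost α/2.

We reduce from Pure-Circuit, which is PPAD-complete [8]. An instance has a node set $V$ and gates on three distinct nodes, with each node the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

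- NOR has two inputs and one output. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Step 1: The network.** Since $c<1/8$, we can choose an integer $k\ge2$ and $\alpha_0\in(0,1/2)$ with
$$\frac12\Big(\frac{k(1-2\alpha_0)}{2k+1}\Big)^2>c.$$
For $\alpha\le\alpha_0$, set $w=\alpha k/(2k+1)$ and $W=w(1-2\alpha)$. Then $0<W\le\alpha$ and $W^2/2>c\alpha^2$.

A *layer* is a set of players with a common bias, divided into pairs. Partners $i,i'$ have $G_{ii'}=G_{i'i}=1$. A *link* of strength $s$ from layer $X$ to layer $Y$ sets $G_{ij}=s/|X|$ for all $i\in Y$ and $j\in X$.

For each node, create a chain of layers with $k^2,\ k,\ k+1,\ k+2,\dots,\ 4k^2|V|$ pairs. Link each layer to the next with strength $w$. Gates link the last layers of their inputs to the first layers of their outputs:

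- A NOR gate has two links of strength $-w$, and the first layer of its output has bias $-w$.
- A PURIFY gate has two links of strength $2w$, and the first layers of its two outputs have biases $w$ and $-w$.

All other biases and entries of $G$ are zero. The network has polynomial size.

**Step 2: The norms.** The links entering a layer have total absolute strength at most $2w$, so $\|G\|_\infty\le1+2w\le1+\alpha$.

A link adds at most $|s|$ to $\sum_j|G_{ij}-G_{ji}|$ for $i\in Y$, and at most $|s||Y|/|X|$ for $i\in X$. This row sum is therefore bounded as follows.

- In a first layer, it is at most $2w+w/k=\alpha$.
- In an intermediate layer, it is at most $w+w(1+1/k)=\alpha$.
- In a last layer, it is at most $w+2|V|\cdot2w\cdot k^2/(4k^2|V|)=2w\le\alpha$, since there are at most $2|V|$ gate links.

Hence $\|G-G^T\|_\infty\le\alpha$.

**Step 3: Layers follow their input.** Fix a $c\alpha^2$-Nash equilibrium. Call a layer *high* if its mean action is at least $1-\alpha$, and *low* if its mean action is at most $-1+\alpha$. Its *field* $F$ is its bias plus the sum, over incoming links, of the strength times the mean action of the source layer.

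A player $i$ with partner $i'$ has $\partial_iu_i=a_{i'}-a_i+F$. If $F\ge W$, the lower member of each pair would gain at least $W^2/2>c\alpha^2$ by moving up by $W$. That move must be infeasible, so both actions exceed $1-W$ and the layer is high. Symmetrically, $F\le-W$ makes the layer low. Since $w(1-\alpha)\ge W$, a high or low first layer passes its state along the whole chain.

**Step 4: The gates.** Let $x_v$ be the mean action in the last layer of node $v$. Assign $v$ the value 1 if that layer is high, 0 if it is low, and $\bot$ otherwise.

For a NOR gate with inputs $u,v$, the output's first layer has field $-w(x_u+x_v+1)$. This is at least $W$ if both inputs are 0, and at most $-W$ if some input is 1.

For a PURIFY gate with input $u$, the outputs' first layers have fields $w(2x_u+1)$ and $w(2x_u-1)$. Both are at least $W$ if the input is 1, and both are at most $-W$ if the input is 0. For any input, the first is at least $W$ when $x_u\ge0$, and the second is at most $-W$ when $x_u\le0$.

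By Step 3, the assignment satisfies every gate. ∎
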